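# An optimal trade-off between weight and balance for Max-Bisection with many sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Max-Cut when every member of a list of large, possibly overlapping, node sets is to be bisected, and the imbalance of each set is measured in mean square. For feasible instances, we determine how much weight a polynomial-time algorithm must give up to reach any prescribed balance. Optimality assumes the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The main tool is a sharp inequality for the semidefinite relaxation with triangle inequalities. For ordinary Max-Bisection, it raises the guarantee of that relaxation from .7028 to .728.

**Key words.** graph bisection – semidefinite programming – outward rotation – hardness of approximation

## 1. Introduction

Take a graph on $V=\{1,\dots,n\}$ with symmetric weights $w_{ij}\ge 0$, $w_{ii}=0$, together with a list $\mathcal A$ of nonempty subsets of $V$. For $x\in[-1,1]^n$ put

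$$w(x):=\frac14\sum_{i,j}w_{ij}(1-x_ix_j)\qquad\text{and}\qquad b_A(x):=\frac1{|A|}\sum_{i\in A}x_i .$$

The heaviest cut that bisects every listed set is given by

$$\text{(MB)}\qquad\begin{aligned}w^*:=\text{Maximize }\ &w(x)\\ \text{subject to }\ &b_A(x)=0,\quad A\in\mathcal A,\\ &x\in\{-1,1\}^n.\end{aligned}$$

We assume throughout that (MB) is feasible. Max-Bisection is the case $\mathcal A=\{V\}$.

The Max-Bisection algorithms of Frieze and Jerrum [8] and Ye [20] start from a random cut $\hat x$ satisfying

$$\mathrm{Ex}[w(\hat x)]\ge\alpha\cdot w^*\qquad\text{and}\qquad \mathrm{Ex}[1-b_A(\hat x)^2]\ge\beta\quad\text{for each }A\in\mathcal A.\tag{1}$$

Ye improved the ratio from .651 to .699 by lowering $\alpha$ in order to raise $\beta$. We ask for the best possible rate of exchange.

With one set there is almost nothing to exchange. By conditioning in the Lasserre hierarchy [19], one can have $\alpha=.8776$ and $\beta=1$ [3]. But the cost of conditioning grows with the number of sets. Its known extensions treat a constant number of disjoint sets [14], or take quasi-polynomial time and allow an additive error $\epsilon n$ [1]. The older roundings never look at $\mathcal A$, so they give (1) for any number of overlapping sets.

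Accordingly, call $(\alpha,\beta)$ *achievable* if, for some constant $N$, a randomized polynomial-time algorithm attains (1) on every feasible instance whose sets all have at least $N$ nodes. We find the boundary $\alpha=\alpha^*(\beta)$ of the achievable region. The formula for $\alpha^*$ is (8) below. That nothing beyond it is achievable assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the Unique Games Conjecture [11], a proof of which has recently been announced [18]. The curve has three notable features:

- It equals the Goemans–Williamson constant $\alpha_{GW}=.87856\ldots$ [9] precisely when $\beta\le\frac34+\frac3{2\pi}\arcsin\frac13=.91226\ldots$.
- As $\delta\to0$, we have $\alpha^*(1-\delta)=\frac12+\frac{1+o(1)}{4\ln(1/\delta)}$.
- Every proper outward rotation lies strictly below it.

Our algorithms use the relaxation with triangle inequalities:

$$\text{(SDP)}\qquad\begin{aligned}w^{SD}:=\text{Maximize }\ &\frac14\sum_{i,j}w_{ij}(1-X_{ij})\\ \text{subject to }\ &\sum_{i,j\in A}X_{ij}=0,\quad A\in\mathcal A,\\ &|X_{il}+X_{jl}|\le1+X_{ij},\quad |X_{il}-X_{jl}|\le1-X_{ij},\quad i,j,l\in V,\\ &X_{ii}=1,\ i\in V,\quad X\succeq0.\end{aligned}$$

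Each feasible cut $x$ gives a feasible matrix $xx^T$, hence $w^{SD}\ge w^*$. For Max-Bisection, Halperin and Zwick [10] obtained the ratio .7016 with triangle inequalities, and Feige and Langberg [7] obtained .7028. We obtain .728. This is a result about (SDP), and it does not compete with the ratio of [3].

Several ingredients are borrowed. The family of roundings is the RPR$^2$ family of [7]. The hardness proof adapts the reduction of Khot, Kindler, Mossel and O'Donnell [12] and the minimax and rearrangement arguments of O'Donnell and Wu [17]. Brakensiek, Huang, Potechin and Zwick [5] carried out a similar program for Max NAE-3-SAT, where the correlation $-1/3$ and the number .91226 also occur.

The new difficulty is that a balance constraint involves arbitrarily many vectors, and the worst arrangement of these could depend on the rounding. We prove that it does not: four equal clusters at the vertices of a regular tetrahedron are worst for all roundings in the family.

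## 2. The .699-method of Ye

Let $X$ be an optimal solution of the relaxation. Ye draws a normal vector with covariance $\theta X+(1-\theta)I$, where $0\le\theta\le1$, and takes the signs of its entries. This outward rotation also appears in Nesterov [16] and Zwick [21]. It gives

$$\mathrm{Ex}[\hat x_i\hat x_j]=\frac2\pi\arcsin(\theta X_{ij}),\qquad i\ne j.$$

He bounds the right side by affine functions of $X_{ij}$, one entry at a time, and needs no triangle inequalities. For $\theta=.89$ and large sets this yields (1) with $\alpha=.8355$ and $\beta=.9620$. When $\mathcal A=\{V\}$, repeated sampling and greedy swapping then produce a bisection with ratio essentially

$$\frac{\alpha}{1+\sqrt{1-\beta}}.\tag{2}$$

The same cut can be generated in two steps. First draw $u\in N(0,X)$. Then choose the signs $\hat x_i$ independently with means $\psi_\theta(u_i)$, where

$$\psi_\theta(z)=2\Phi\big(z\sqrt{\theta/(1-\theta)}\big)-1,\qquad\psi_1=\mathrm{sign},$$

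and $\Phi$ is the standard normal distribution function.

## 3. A general rounding and a sharp analysis

Let $\Psi$ be the set of odd nondecreasing functions $\psi:\mathbb R\to[-1,1]$, identified when equal almost everywhere. By Helly's selection theorem, $\Psi$ is compact in $L^2$ of the standard normal measure. The *$\psi$-rounding* is the two-step procedure above with $\psi$ in place of $\psi_\theta$.

If $Z,Z'$ are jointly standard normal with correlation $t$, the Hermite expansion gives

$$K_\psi(t):=\mathrm{Ex}[\psi(Z)\psi(Z')]=\sum_{k\text{ odd}}c_kt^k,\qquad c_k\ge0,\quad\sum_kc_k\le1.$$

With $B_k:=(1-3^{1-k})/4$, define

$$\alpha(\psi):=\min_{0\le y\le1}\frac{1+K_\psi(y)}{1+y},\qquad\beta(\psi):=1-\frac14K_\psi(1)+\frac34K_\psi\Big(\frac13\Big)=1-\sum_kc_kB_k.\tag{3}$$

Both are continuous on $\Psi$.

We bound the imbalance one power at a time. Fix a feasible $X$, a set $A\in\mathcal A$ and an odd $k\ge3$. Since $X\succeq0$, the constraint for $A$ implies

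$$\sum_{l\in A}X_{il}=0\qquad\text{for all }i\in V.\tag{4}$$

Put $d_i:=\frac1{|A|}\sum_{l\in A}X_{il}^k$.

**Lemma 1.** *Let $i,j\in V$, $t=X_{ij}$ and $h=(1+t)/2$. Then*

$$|d_i+d_j|\le C(t):=\max_{0\le\tau\le1}\frac{\tau(1+t^k)-2(\tau h)^k}{1+\tau}\le\frac{1+t^k}2.$$

*Proof.* Clearly $0\le C(t)\le(1+t^k)/2$. If $t=-1$, then $d_j=-d_i$. Otherwise the triangle inequalities let us write

$$X_{il}=hs_l+r_l,\qquad X_{jl}=hs_l-r_l,\qquad|s_l|\le1,\quad|r_l|\le1-h,$$

and $\sum_{l\in A}s_l=0$ by (4). We have

$$X_{il}^k+X_{jl}^k=2\sum_{m\text{ odd}}\binom km(hs_l)^mr_l^{k-m},$$

where every power of $r_l$ is even. For $s_l\ge0$, this is at most $s_l$ times its value at $s_l=1$, $r_l=1-h$, that is, at most $s_l(1+t^k)$. For $s_l<0$, it is at most $-2(h|s_l|)^k$.

Let $p$ be the fraction of $l\in A$ with $s_l<0$, and let $\tau$ be the mean of $|s_l|$ over these $l$ (take $\tau=0$ if there are none). Since the $s_l$ sum to zero, the nonnegative ones sum to $p\tau|A|$. Thus $p\tau\le1-p$, or $p\le1/(1+\tau)$. By Jensen's inequality,

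$$d_i+d_j\le p\,\big(\tau(1+t^k)-2(\tau h)^k\big)\le C(t).$$

The same argument applied to the numbers $-s_l$ bounds $-(d_i+d_j)$. □

**Lemma 2.** *For every feasible $X$, every $A\in\mathcal A$ and every odd $k\ge1$,*

$$\frac1{|A|^2}\sum_{i,j\in A}X_{ij}^k\le B_k.$$

Equality holds when $A$ consists of four equal clusters, with $X_{ij}=1$ inside a cluster and $X_{ij}=-1/3$ between clusters. The triangle inequalities are needed: three clusters at $120^\circ$ would give $1/4>B_3$.

*Proof.* The case $k=1$ is the constraint itself. Let $k\ge3$, $B=B_k$ and $\eta=3^{1-k}$, so that $4B=1-\eta$. Define $t_0$ by

$$t_0^k=\frac{2B}{k-1}-\eta.$$

Since $3^{k-1}\ge4k-3$, we have $t_0^k\ge\eta>0$.

We first show that

$$C(t)\le2B\qquad\text{for }-1\le t\le t_0.\tag{5}$$

The derivative of $2h^k-t^k$ with respect to $t$ has the sign of $h-|t|$. So this function is smallest at $t=-1/3$, where it equals $\eta$. Hence $H:=\max\{0,\,t^k+\eta\}$ satisfies $H\le2h^k$. It also satisfies $1+t^k\le4B+H$ and, for $t\le t_0$, $(k-1)H\le2B$. Therefore

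$$\begin{aligned}\tau(1+t^k)-2(\tau h)^k&\le4B\tau+H(\tau-\tau^k)\\&\le4B\tau+H(k-1)(1-\tau)\\&\le2B(1+\tau),\end{aligned}$$

which proves (5).

Now choose $i\in A$ with the largest $d_i$, and write $d_i=B+\epsilon$. We may assume $\epsilon>0$. We need the estimate

$$2\epsilon\le kt_0^k.\tag{6}$$

For $k=3$, the inequality $t^3\le\frac14+\frac34t$ on $[-1,1]$ and (4) give $d_i\le\frac14$. So $2\epsilon\le\frac1{18}$, while $3t_0^3=\frac13$. For $k\ge5$, Lemma 1 with $j=i$ gives $d_i\le\frac12$, so $2\epsilon\le(1+\eta)/2$. The inequality $(1+\eta)/2\le kt_0^k$ rearranges to $2k^2-1\le3^{k-1}$, which holds for $k\ge5$.

We claim that, for every $j\in A$,

$$d_j-B\le\frac{\epsilon}{t_0}X_{ij}.\tag{7}$$

If $X_{ij}\ge t_0$, this follows from $d_j\le d_i$. If $|X_{ij}|\le t_0$, then Lemma 1 and (5) give $d_j-B\le-\epsilon$, which suffices. Finally let $X_{ij}=-zt_0$ with $z\ge1$. By Lemma 1, $\eta\le t_0^k$ and (6),

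$$\begin{aligned}d_j-B&\le\tfrac12(1-z^kt_0^k)-2B-\epsilon\\&=\tfrac12(\eta-z^kt_0^k)-\epsilon\\&\le-\tfrac12t_0^k(z^k-1)-\epsilon\\&\le-\tfrac k2t_0^k(z-1)-\epsilon\ \le\ -\epsilon z.\end{aligned}$$

This proves (7). Average (7) over $j\in A$. The right side vanishes by (4), and the lemma follows. □

**Lemma 3.** *For every $\psi\in\Psi$, the $\psi$-rounding of an optimal $X$ satisfies $\mathrm{Ex}[w(\hat x)]\ge\alpha(\psi)\cdot w^{SD}$. Moreover, for every $A\in\mathcal A$,*

$$\mathrm{Ex}[b_A(\psi(u))^2]\le1-\beta(\psi)\qquad\textit{and}\qquad\mathrm{Ex}[b_A(\hat x)^2]\le1-\beta(\psi)+\frac1{|A|}.$$

*Proof.* For $t\le0$, definition (3) gives $1-K_\psi(t)\ge\alpha(\psi)(1-t)$. The same holds for $t\ge0$, because then $K_\psi(t)\le t$, and $\alpha(\psi)\le1$. Summing over the edges proves the first claim.

Next, $\mathrm{Ex}[b_A(\psi(u))^2]$ is the average of $K_\psi(X_{ij})$ over $i,j\in A$. By Lemma 2 it is at most $\sum_kc_kB_k$. Given $u$, the variable $b_A(\hat x)$ has mean $b_A(\psi(u))$ and variance at most $1/|A|$. □

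As is customary, we speak of exact solutions of (SDP). If its linear constraints hold only within a tolerance $\zeta$, Lemmas 1 and 2 hold with an additive error $O_k(\sqrt\zeta)$. Since $\sum_kc_k$ converges, the slack in the theorems below absorbs this error.

## 4. A .728-approximation for one set

Let $\mathcal A=\{V\}$ and keep Ye's function $\psi=\psi_{.89}$. Write $K(t)=\frac2\pi\arcsin(.89t)$ and $B=1-\beta(\psi)$. To six places,

$$c_1=.566592,\qquad K(1)=.698592,\qquad B=.030835.$$

Thus Lemma 3 replaces $\beta=.9620$ by $.9691$, and (2) already exceeds .710. We gain more by changing the repair step. Put

$$b=b_V(\psi(u))\qquad\text{and}\qquad f_i=\frac{\psi(u_i)-b}{1+|b|}.$$

Then $f\in[-1,1]^n$ and $\sum_if_i=0$.

Pipage rounding [2] turns any such $f$ into a bisection of weight at least $w(f)$. Indeed, as $n$ is even, $f$ cannot have exactly one entry in $(-1,1)$. If $f_i$ and $f_j$ are two such entries, then $w$ is convex along the line on which they vary with constant sum. So one of them can be moved to $\pm1$ without decreasing $w$.

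**Lemma 4.** *For all $i,j$, with $y=-X_{ij}$,*

$$-\mathrm{Ex}\big[(1+|b|)^2f_if_j\big]\ge1.3821\,\big(.728(1+y)-1\big)+.002.$$

*Proof.* The left side equals

$$K(y)+\frac1n\sum_l\big(K(X_{il})+K(X_{jl})\big)-\mathrm{Ex}[b^2].$$

The linear part of $K$ contributes nothing to the middle term, by (4). By Lemma 1, that term is at least $-\frac12\sum_{k\ge3}c_k(1-y^k)$. Also $\mathrm{Ex}[b^2]\le B$. So the left side is at least

$$\tfrac32K(y)-\tfrac12c_1y-\tfrac12\big(K(1)-c_1\big)-B.$$

Subtracting $1.3821(.728(1+y)-1)$ leaves

$$\Delta(y)=\frac3\pi\arcsin(.89y)-(1.28946\ldots)\,y+.27909\ldots.$$

On $[0,1]$ this function is convex, with $\Delta(.845)>.0022$ and $|\Delta'(.845)|<10^{-4}$. On $[-1,0]$ it is concave and exceeds .27 at both ends. Hence $\Delta>.002$ throughout. □

Let $W=\sum_{i<j}w_{ij}>0$ and $\Gamma=2(.728)w^{SD}-W$. If $\Gamma\le0$, pipage rounding of the zero vector gives weight at least $W/2\ge.728\,w^{SD}$.

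Otherwise, sum Lemma 4 over the edges and use $\mathrm{Ex}[(1+|b|)^2]\le(1+\sqrt B)^2\le1.3821$. This gives

$$\mathrm{Ex}\big[(1+|b|)^2\,(2w(f)-W-\Gamma)\big]\ge.002\,W.$$

The variable in brackets is at most $4W$, so it is positive with probability at least .0005. When it is positive, $w(f)>.728\,w^{SD}$. Repeating the sampling, we obtain:

**Theorem 1.** *For Max-Bisection on any even number of nodes, a randomized polynomial-time rounding of (SDP) finds, with high probability, a bisection of weight at least $.728\cdot w^{SD}$.*

## 5. The optimal trade-off

We return to an arbitrary list $\mathcal A$. For $0\le\beta\le1$ define

$$\alpha^*(\beta):=\max\{\alpha(\psi):\ \psi\in\Psi,\ \beta(\psi)\ge\beta\}.\tag{8}$$

The maximum exists because $\Psi$ is compact and $\psi=0$ is admissible. To show that no algorithm does better, we first merge the two objectives into one. The multiplier $\gamma$ below has the same role as in Ye's analysis.

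**Lemma 5.** *Let $\alpha>\alpha^*(\beta)$. There are rationals $\gamma,\delta>0$ and a random variable $y$, taking finitely many rational values in $[0,1)$ with rational probabilities, such that, with $\rho=\mathrm{Ex}[(1+y)/2]$,*

$$\mathrm{Ex}\Big[\frac{1+K_\psi(y)}2\Big]+\gamma\beta(\psi)\le\alpha\rho+\gamma\beta-3\delta\qquad\textit{for all }\psi\in\Psi.\tag{9}$$

*Proof.* Let $\varphi_y$ be the bivariate normal density with correlation $y\in[0,1)$. Since $\psi$ is odd,

$$K_\psi(y)=2\int_0^\infty\!\!\int_0^\infty\psi(z)\psi(z')\big(\varphi_y(z,z')-\varphi_y(z,-z')\big)\,dz\,dz'.\tag{10}$$

The kernel is nonnegative, and it is positive if $y>0$. Given $\psi',\psi''\in\Psi$ and $\lambda\in[0,1]$, define $\psi\in\Psi$ by $\psi^2=\lambda(\psi')^2+(1-\lambda)(\psi'')^2$. By (10) and the Cauchy–Schwarz inequality,

$$K_\psi(y)\ge\lambda K_{\psi'}(y)+(1-\lambda)K_{\psi''}(y),$$

while at $y=1$ the two sides are equal. So the functionals

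$$F(\psi)=\beta(\psi)-\beta\qquad\text{and}\qquad F_y(\psi)=\frac{1+K_\psi(y)}2-\alpha\,\frac{1+y}2$$

are concave in $\psi^2$.

Because $\alpha>\alpha^*(\beta)$, the open sets $\{F<0\}$ and $\{F_y<0\}$, for rational $y\in[0,1)$, cover $\Psi$. Finitely many values $y_1,\dots,y_m$ suffice. Consider the set of vectors in $\mathbb R^{m+1}$ that are coordinatewise at most $(F,F_{y_1},\dots,F_{y_m})(\psi)$ for some $\psi$. It is closed, convex and downward closed, and it omits the origin.

By separation, some nonnegative combination of these functionals has a negative maximum on $\Psi$. They are bounded, so we may perturb the coefficients to positive rationals. Scaling the last $m$ coefficients to have sum one gives (9). □

An instance of Unique Games is a bipartite multigraph with sides $L$ and $M$, and a permutation $\pi_e$ of $\{1,\dots,R\}$ for each edge $e=(a,v_e)$. A labeling $\ell$ satisfies $e$ if $\ell(v_e)=\pi_e(\ell(a))$. The value of the instance is the largest fraction of edges satisfied by one labeling. The conjecture says that for every $\epsilon>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\epsilon$ from value at most $\epsilon$. We may assume that all $a\in L$ have the same degree $D$ [13].

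We use two published theorems. For a function $g$ of uniform signs, or of independent standard normal variables, let $S_t(g)=\mathrm{Ex}[g(\xi)g(\xi')]$, where $\xi,\xi'$ have correlation $t$ in each coordinate. For a multilinear polynomial with coefficients $\hat g(J)$, both meanings give $\sum_Jt^{|J|}\hat g(J)^2$. Given $0<\sigma<1$, put

$$g^\sigma(\xi)=\sum_J\sigma^{|J|}\hat g(J)\prod_{r\in J}\xi_r\qquad\text{and}\qquad I_r(g)=\sum_{J\ni r}\sigma^{2|J|}\hat g(J)^2.$$

*Invariance* [15, Theorem 3.20]. For all $\sigma\in(0,1)$ and $\zeta>0$ there is a $\tau>0$, independent of $R$, with the following property. If $g:\{-1,1\}^R\to[-1,1]$ has $\max_rI_r(g)\le\tau$, then $g^\sigma$ is within $\zeta$, in Gaussian $L^2$, of its truncation to $[-1,1]$.

*Rearrangement* [4]. Let $h:\mathbb R^R\to[-1,1]$ be measurable, and let $\psi:\mathbb R\to[-1,1]$ be nondecreasing with the same distribution under the normal measure. Then $S_y(h)\le S_y(\psi)$ for $0\le y\le1$, with equality at $y=1$.

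**Lemma 6.** *Assume the Unique Games Conjecture. If a pair $(\alpha,\beta)$ with $\alpha>\alpha^*(\beta)$ is achievable, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take $y,\gamma,\delta,\rho$ from Lemma 5, and a Unique Games instance with $\epsilon$ to be chosen later. Repeat its edges so that $4D\ge N$. For $\xi\in\{-1,1\}^R$ define $\xi^e$ by $(\xi^e)_{\pi_e(r)}=\xi_r$. The nodes of our graph are the triples

$$(v,\xi,q)\in M\times\{-1,1\}^R\times\mathbb Z_{4D}.$$

To define the weights, draw $y$, a uniform $a\in L$, and independent uniform edges $e,e'$ at $a$. Draw uniform strings $\xi,\xi'$ with correlation $-y$, and independent uniform $q,q'$. The weight of a pair of distinct nodes is the probability that it equals $\{(v_e,\xi^e,q),(v_{e'},(\xi')^{e'},q')\}$.

To define the sets, let $e_1,\dots,e_D$ be the edges at $a$. For each $a$, each $q$, and each ordered quadruple of strings with $\xi_{(1)}+\dots+\xi_{(4)}=0$, list the set

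$$A=\big\{(v_{e_i},\ \xi_{(j)}^{e_i},\ q+4i+j):\ 1\le i\le D,\ 1\le j\le4\big\}.$$

Its third coordinates are distinct, so $|A|=4D$. The construction has polynomial size. For a cut $x$, let

$$z(x):=w(x)+\frac{\gamma}{|\mathcal A|}\sum_{A\in\mathcal A}\big(1-b_A(x)^2\big),\qquad 0\le z(x)\le1+\gamma.$$

For any labeling $\ell$, the cut $x(v,\xi,q)=\xi_{\ell(v)}$ bisects every listed set. So the instance is always feasible. If $\ell$ satisfies both $e$ and $e'$, the sampled pair is cut with probability $\rho$. Thus value at least $1-\epsilon$ implies $w^*\ge(1-2\epsilon)\rho$. For small $\epsilon$, the assumed algorithm then returns a cut with

$$\mathrm{Ex}[z(\hat x)]\ge\alpha\rho+\gamma\beta-\delta.\tag{11}$$

Now suppose that the value is at most $\epsilon$, and let $x$ be any cut. Put

$$f_v(\xi)=\mathrm{Ex}_q[x(v,\xi,q)]\qquad\text{and}\qquad g_a(\xi)=\mathrm{Ex}_{e\ni a}[f_{v_e}(\xi^e)].$$

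The average of $b_A(x)$ over $q$ is $\frac14\sum_jg_a(\xi_{(j)})$. Two strings of a uniform quadruple have correlation $-1/3$. So Jensen's inequality gives $z(x)\le\mathrm{Ex}_a[\Lambda(g_a)]$, where

$$\Lambda(g):=\mathrm{Ex}_y\Big[\frac{1-S_{-y}(g)}2\Big]+\gamma\Big(1-\frac14S_1(g)-\frac34S_{-1/3}(g)\Big).$$

Coefficients of even degree only decrease $\Lambda$. We may therefore replace each $f_v$, and with it each $g_a$, by its odd part. For odd functions $S_{-t}=-S_t$, and we have $\Lambda(g_a)\le1+\gamma$.

Next, $S_1(g_a^\sigma)\le S_1(g_a)$, and for $0\le t<1$,

$$S_t(g_a)-S_t(g_a^\sigma)\le\sup_kt^k(1-\sigma^{2k}),$$

which tends to 0 as $\sigma\to1$. Fix $\sigma$, independently of the instance, so that $\Lambda(g_a)\le\Lambda(g_a^\sigma)+\delta/3$.

Let $h_a$ be the truncation of $g_a^\sigma$, regarded as a function on Gaussian space. Each $S_t$ is 2-Lipschitz on the unit ball of $L^2$. So invariance provides a $\tau>0$ such that $\Lambda(g_a^\sigma)\le\Lambda(h_a)+\delta/3$ whenever $\max_rI_r(g_a)\le\tau$. Call such an $a$ *good*.

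Since $h_a$ is odd, its rearrangement $\psi$ belongs to $\Psi$, and $\Lambda(h_a)\le\Lambda(\psi)$. But $\Lambda(\psi)$ is the left side of (9). Hence

$$\Lambda(g_a)\le\alpha\rho+\gamma\beta-\tfrac73\delta\qquad\text{for every good }a.$$

If $a$ is not good, label it by an $r$ with $I_r(g_a)>\tau$. Since $I_r$ is convex and at most 1, at least a fraction $\tau/2$ of the edges at $a$ have $I_{\pi_e(r)}(f_{v_e})\ge\tau/2$. Also $\sum_rI_r(f_v)\le1/(1-\sigma)$. So each $v$ has at most $2/(\tau(1-\sigma))$ labels $r$ with $I_r(f_v)\ge\tau/2$. Give $v$ one of them at random, if there is any.

This labeling satisfies at most a fraction $\epsilon$ of the edges. Therefore the fraction of $a$ that are not good is at most $4\epsilon/(\tau^2(1-\sigma))$. For small $\epsilon$ we conclude that

$$z(x)\le\alpha\rho+\gamma\beta-2\delta\qquad\text{for every cut }x.\tag{12}$$

As $z$ is bounded, (11) and (12) show that a constant number of runs of the algorithm distinguishes the two cases with probability at least $2/3$. □

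A maximizer in (8) can be approximated in $L^2$ by step functions in $\Psi$ with rational data, and these give polynomial-time roundings. Lemmas 3 and 6 therefore prove the main theorem.

**Theorem 2.** *Let $0\le\beta\le1$. For every $\epsilon>0$, the pair $(\alpha^*(\beta)-\epsilon,\ \beta-\epsilon)$ is achievable by a $\psi$-rounding of (SDP). If the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then no pair $(\alpha,\beta)$ with $\alpha>\alpha^*(\beta)$ is achievable.*

It remains to establish the features of the curve listed in Sect. 1.

**Theorem 3.**

*(a) $\alpha^*(\beta)=\alpha_{GW}$ for $\beta\le\beta_0:=\frac34+\frac3{2\pi}\arcsin\frac13$, and $\alpha^*(\beta)<\alpha_{GW}$ for $\beta>\beta_0$.*

*(b) As $\delta\to0$, $\ \alpha^*(1-\delta)=\frac12+\frac{1+o(1)}{4\ln(1/\delta)}$.*

*(c) For every $0<\theta<1$, some $\psi\in\Psi$ has both $\alpha(\psi)>\alpha(\psi_\theta)$ and $\beta(\psi)>\beta(\psi_\theta)$.*

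*Proof.* (a) We have $\beta(\mathrm{sign})=\beta_0$ and $\alpha(\mathrm{sign})=\alpha_{GW}$, the minimum in (3) being attained at $y=.689\ldots$. By (10), every other $\psi\in\Psi$ has a strictly smaller $K_\psi$ at this point.

(b) We use truncated linear functions, as in [6,7]. The function $T(c)=\mathrm{Ex}[(\sqrt c\,|Z|-1)_+^2]$ is increasing, and $\ln T(c)\sim-1/(2c)$ as $c\to0$. For $\psi\in\Psi$ let

$$r=\sum_{k\ge3}c_k=\mathrm{Ex}\big[(\psi(Z)-\sqrt{c_1}Z)^2\big],$$

the squared distance from $\psi$ to the linear functions. Then $r\ge T(c_1)$, since $|\psi|\le1$. From (3),

$$\frac29r\le1-\beta(\psi)\le\frac14r\qquad\text{and}\qquad\frac{1+c_1}2\le\alpha(\psi)\le\frac{1+c_1+r}2.$$

If $\beta(\psi)\ge1-\delta$, then $T(c_1)\le r\le9\delta/2$, which gives the upper bound. For the lower bound, choose $c$ with $T(c)=\delta$ and let $\psi(z)$ be $\sqrt c\,z$ truncated to $[-1,1]$. Then $r\le\delta$ and $c_1=c\Pr(\sqrt c\,|Z|\le1)^2\sim c$.

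(c) Write $K_\psi(y)=\langle\psi,U_y\psi\rangle$, where $U_y$ multiplies the $k$th Hermite coefficient by $y^k$. The function $\chi=\psi_\theta-3U_{1/3}\psi_\theta$ is odd, nonzero and orthogonal to $z$. Consider the direction $\phi(z)=mz-\chi(z)$ at the point $\psi_\theta$.

The derivative of $\beta$ in this direction is $\|\chi\|^2/2>0$. Since $\|U_y\psi_\theta\|\le y$, the derivative of $K(y)$ is at least $2y(m\sqrt{c_1}-\|\chi\|)$. For large $m$ this is at least $2y$ on $[0,1]$. Replace $\phi$ by an odd, smooth, compactly supported function so close in $L^2$ that the first derivative stays positive and the second stays at least $y$.

The function $\psi_\theta$ has positive slope and absolute value below 1. So $\psi=\psi_\theta+s\phi$ lies in $\Psi$ for small $s>0$. It has $\beta(\psi)>\beta(\psi_\theta)$ and $K_\psi(y)\ge K_{\psi_\theta}(y)+sy$. Thus the quotient in (3) increases at every $y>0$, and at $y=0$ it equals $1>\alpha(\psi_\theta)$. □

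## 6. Final remarks

Outward rotation falls far behind when good balance is required. It has $c_3=\theta^3/(3\pi)$ and $\alpha(\psi_\theta)\le(1+\theta)/2$. So $\beta(\psi_\theta)\ge1-\delta$ forces $\alpha(\psi_\theta)\le\frac12+O(\delta^{1/3})$, whereas the optimal gain over $\frac12$ decays only logarithmically.

The results extend to weighted and signed constraints. Lemmas 1 and 2 hold, with the same proofs, for averages under any probability vector $\mu$ with $X\mu=0$. The triangle inequalities are invariant under sign changes of the variables. Hence, for any equations $a^Tx=0$ imposed in the relaxation as $a^TXa=0$, the $\psi$-rounding gives

$$\mathrm{Ex}[(a^T\hat x)^2]\le(1-\beta(\psi))\|a\|_1^2+\|a\|_2^2.$$

Theorem 2 controls each set in mean square. It does not promise one cut that is nearly balanced on all sets, and its hardness part uses many overlapping sets. For a single set, we do not know the exact worst value of $w^*/w^{SD}$, and we do not expect .728 to be tight.

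## References

1. Abbasi-Zadeh, S., Bansal, N., Guruganesh, G., Nikolov, A., Schwartz, R., Singh, M. (2020): Sticky Brownian rounding and its applications to constraint satisfaction problems. Proc. 31st SODA; arXiv:1812.07769
2. Ageev, A.A., Sviridenko, M.I. (2004): Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. **8**, 307–328
3. Austrin, P., Benabbas, S., Georgiou, K. (2016): Better balance by being biased: a 0.8776-approximation for Max Bisection. ACM Trans. Algorithms **13**; arXiv:1205.0458
4. Borell, C. (1985): Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete **70**, 1–13
5. Brakensiek, J., Huang, N., Potechin, A., Zwick, U. (2021): On the mysteries of MAX NAE-SAT. Proc. 32nd SODA
6. Charikar, M., Wirth, A. (2004): Maximizing quadratic programs: extending Grothendieck's inequality. Proc. 45th FOCS
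7. Feige, U., Langberg, M. (2006): The RPR$^2$ rounding technique for semidefinite programs. J. Algorithms **60**, 1–23
8. Frieze, A., Jerrum, M. (1997): Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. Algorithmica **18**, 67–81
9. Goemans, M.X., Williamson, D.P. (1995): Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**, 1115–1145
10. Halperin, E., Zwick, U. (2002): A unified framework for obtaining improved approximation algorithms for maximum graph bisection problems. Random Struct. Algorithms **20**, 382–402
11. Khot, S. (2002): On the power of unique 2-prover 1-round games. Proc. 34th STOC
12. Khot, S., Kindler, G., Mossel, E., O'Donnell, R. (2007): Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. **37**, 319–357
13. Khot, S., Regev, O. (2008): Vertex cover might be hard to approximate to within $2-\epsilon$. J. Comput. Syst. Sci. **74**, 335–349
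14. Makarychev, Y., Pittu, M.R., Vakilian, A. (2025): Max-Cut with multiple cardinality constraints. arXiv:2507.12607
15. Mossel, E., O'Donnell, R., Oleszkiewicz, K. (2010): Noise stability of functions with low influences: invariance and optimality. Ann. Math. **171**, 295–341
16. Nesterov, Y.E. (1998): Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Software **9**, 141–160
17. O'Donnell, R., Wu, Y. (2008): An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests. Proc. 40th STOC
18. OpenAI (2026): The Unique Games Theorem. Preprint, github.com/openai/math
19. Raghavendra, P., Tan, N. (2012): Approximating CSPs with global cardinality constraints using SDP hierarchies. Proc. 23rd SODA; arXiv:1110.1064
20. Ye, Y. (2001): A .699-approximation algorithm for Max-Bisection. Math. Program. **90**, 101–111
21. Zwick, U. (1999): Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. Proc. 31st STOC
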